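# Timely Multi-Process Estimation with Discarded Samples: The $N^{-1/4}e^{-\sqrt N}$ Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shared sensor tracks $K$ independent Ornstein-Uhlenbeck (OU) processes, and sees a process only when it samples it. It takes at most $f_{\max}$ samples per unit time and may discard some of them. The link delivers at most $\lambda$ samples per unit time, and the receiver extrapolates the freshest sample of each process. Let $N=f_{\max}/\lambda$. For a delay-free link and every $K$, we show that the optimal sum mean square error (MSE) exceeds the optimum under continuous monitoring by $(\Gamma+o(1))N^{-1/4}e^{-\sqrt N}$ as $N\to\infty$. The constant $\Gamma$ is explicit, and a *threshold policy with state-dependent waiting* attains the law. For stable processes sharing an exponential queue with erasures, whose throughput $\lambda$ is proportional to $K$, the same formula holds up to an additive $O(K^{1-\gamma})$ for every $\gamma<1/3$. On that queue, for $0<\alpha<1/3$, about $\alpha^2\log^2K$ samples per unit of throughput are necessary and sufficient to come within a factor $1+K^{-\alpha}$ of continuous monitoring.

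## I. Introduction

We ask how many measurements a sensor needs in order to perform as if it watched its signals continuously. Remote estimation is usually studied in one of two models. In the *signal-independent* model, the sensor sees nothing between transmissions, and the MSE is a function of the age of information (AoI). In the *signal-aware* model, it sees the whole path and transmits when the error reaches a threshold [3]–[7]. For a Wiener process without delay, the second model has one third of the MSE of the first at the same transmission rate [3], [7]. However, the sampling frequency constrained in the second model counts only packets. The measurements are free, and there are infinitely many.

Reference [1] is our starting point. There, $K$ OU processes share a sensor with sampling budget $f_{\max}$, a queue with service rate $\mu$, and an erasure channel. The optimal waiting threshold is characterized for signal-independent, maximum-age-first policies; see also [2]. Every sample is transmitted, so the budget is inactive once $f_{\max}>\mu$ [1, Remark 1]. If the sensor may *discard* samples, the spare budget becomes useful, and increasing $f_{\max}$ leads from the first model to the second. We determine how fast the second is approached.

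Paid observations have a long history. Antelman and Savage [8] studied the surveillance of a Wiener process with inspection and repair costs, and Anderson and Friedman [9] treated optimal inspections as a free boundary problem. The closest model to ours is that of Alvarez, Lippi and Paciello [10], who analyze one Wiener process with quadratic loss, a price per observation and a price per reset. For quickest detection with $n$ chosen observation times, Bayraktar and Kravitz [11] prove convergence to the continuously observed value as $n\to\infty$. For stopping on a *fixed* grid, Dupuis and Wang [12] find a loss proportional to the mesh. We know of no earlier sharp rate for adaptively chosen observation times in these problems.

Some of our tools are standard. Shortening the steps near a boundary is the idea behind walk on spheres [13] and self-triggered control [14]. Decoupling the processes by a common price is Whittle's relaxation, used for this setting in [5]. A squared logarithm also appears in the noncausal search for the maximum of a Brownian path [15].

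In this paper, we obtain the excess MSE up to a factor $1+o(1)$ for a delay-free link (Theorem 1). The converse covers all causal sampling, scheduling and discarding rules. The function $N^{-1/4}e^{-\sqrt N}$ does not depend on the number of processes or on their parameters. We then transfer the law to the shared queue with erasures of [1] (Theorem 2 and Corollary 1). Two restrictions apply. The estimator is the one used in [1]–[5], and is not optimized jointly with the sensor. On the queue, our bounds match when $N\to\infty$ with $\sqrt N\le\alpha\log K$ and $\alpha<1/3$; we do not determine the rate for a fixed $K$ there.

## II. System Model

The processes are independent and satisfy
$$dX^{[k]}_t=-\theta_kX^{[k]}_t\,dt+\sigma_k\,dB^{[k]}_t,\qquad X_0^{[k]}=0,$$
where the $B^{[k]}$ are Wiener processes. A sample reveals the current value of one process, instantly and without noise. The sensor may forward a stored sample at any time, or never. It chooses its actions and their instants from its earlier samples, link feedback, and private randomization.

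If $S$ is the time stamp of the freshest delivered sample of process $k$ (initially $S=0$), the receiver uses
$$\hat X_t^{[k]}=X_S^{[k]}e^{-\theta_k(t-S)}.\tag{1}$$
Let $S_k(T)$ and $D_k(T)$ count the samples taken from process $k$, and delivered, by time $T$. We minimize
$$\mathtt{mse}=\limsup_{T\to\infty}\frac1T\sum_k\mathbb E\int_0^T\big(X^{[k]}_t-\hat X^{[k]}_t\big)^2dt
\quad\text{s.t.}\quad \limsup_{T\to\infty}\frac1T\sum_k\mathbb E S_k(T)\le f_{\max}.$$

We consider two links.

* **Ideal link.** Forwarded samples arrive instantly, subject to $\limsup_T\frac1T\sum_k\mathbb ED_k(T)\le\lambda$. The optimal value is $M_{\rm I}(f_{\max})$.
* **Shared queue.** One server has i.i.d. $\exp(\mu)$ service times. Served samples are erased independently with probability $\epsilon$, with immediate feedback. A stored sample may be resubmitted without being taken again. Here $\lambda\triangleq\mu(1-\epsilon)$, and the optimal value is $M_{\rm Q}(f_{\max})$.

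The queue delivers at most $\lambda T$ samples on average by time $T$, and a sensor on the ideal link can simulate it. Hence
$$M_{\rm Q}(f_{\max})\ge M_{\rm I}(f_{\max}).\tag{2}$$

We write $N\triangleq f_{\max}/\lambda$. Throughout, $\theta_k$ lies in a fixed compact subset of $[0,\infty)$, while $\sigma_k$ and $\lambda/K$ lie in fixed compact subsets of $(0,\infty)$. Constants $C$ and the symbols $O$, $o$, $\asymp$ are uniform over these ranges and over $K$. Logarithms are natural.

## III. Continuous Monitoring: Problem Re-Formulation

In this section, we express the MSE of any policy as a benchmark plus nonnegative losses. Fix a process and drop its index. Between deliveries, the normalized error $x_t=(X_t-\hat X_t)/\sigma$ is a diffusion with generator $\mathcal L=\frac12\partial_x^2-\theta x\partial_x$. Let $\xi_t$ denote this diffusion without resets.

For $b>0$, let $\tau$ be the exit time of $\xi$ from $(-b,b)$. For bounded even $r$ and $|x|\le b$,
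$$\mathbb E_x\int_0^\tau r(\xi_t)\,dt=2\int_{|x|}^b\!\int_0^z r(u)e^{\theta(z^2-u^2)}du\,dz.\tag{3}$$
At $x=0$ this equals $\int_0^bG(y)\,r(b-y)\,dy$, where
$$G(y)\triangleq2\int_{b-y}^be^{\theta(u^2-(b-y)^2)}du=2y+O(y^2).$$
Define
$$\nu\triangleq\frac1{\mathbb E_0\tau},\qquad \beta\triangleq\sigma^2\frac{\int_0^bu^2e^{-\theta u^2}du}{\int_0^be^{-\theta u^2}du},\qquad q\triangleq\sigma^2b^2-\beta>0,\qquad I\triangleq\int_0^b\frac{G(y)-2y}{y^2}dy,$$
and
$$h(x)\triangleq2\int_0^{|x|\wedge b}\!\int_0^z(\beta-\sigma^2u^2)e^{\theta(z^2-u^2)}du\,dz,\qquad c\triangleq h(b),\qquad g\triangleq c-h.$$
Then $h'>0$ on $(0,b)$, $h'(b)=0$, $h''(0)=2\beta$ and $h''(b-)=-2q$. For $b$ in a compact subset of $(0,\infty)$, it follows that
$$h(x)\asymp x^2\wedge1,\qquad g(x)\asymp\big([b-|x|]^+\big)^2.\tag{4}$$
Moreover, for $|x|\ne b$,
$$\mathcal Lh+\sigma^2x^2-\beta=\ell(x)\triangleq(\sigma^2x^2-\beta)\mathbf 1\{|x|>b\}\ge0.$$

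Differentiation gives $d\beta/db>0$ and $dc/db=\nu^{-1}d\beta/db$. Clearly $c\to0$ as $b\to0$. Also $c\to\infty$ as $b\to\infty$, as one sees from $h'(x)=2\int_x^b(\sigma^2u^2-\beta)e^{\theta(x^2-u^2)}du$ and $\beta\le\sigma^2b^2/3$. We may therefore use $c\in(0,\infty)$, the *price of a delivery*, as the parameter. All the quantities above are smooth in $c$, with
$$\beta'(c)=\nu(c),\qquad \nu'(c)<0,\tag{5}$$
and $\nu$ decreases from $\infty$ to $0$.

Let $c_0$ solve $\sum_k\nu_k(c_0)=\lambda$. It stays in a fixed compact subset of $(0,\infty)$, and so will every price used below. Put
$$M_\infty\triangleq\sum_k\beta_k(c_0)-c_0\lambda=\max_c\Big[\sum_k\beta_k(c)-c\lambda\Big].\tag{6}$$

The next lemma restates the known optimality of threshold policies (cf. [3]–[6]) in the form that we need.

**Lemma 1.** *Let $x^-$ and $x^+$ denote the errors just before and after a delivery. For every $c$ and every policy with $\mathbb ED(T)<\infty$, even one with continuous monitoring,*
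$$\mathbb E\int_0^T\!\sigma^2x_t^2\,dt+c\,\mathbb ED(T)=\beta T-\mathbb Eh(x_T)+\mathbb E\Big[\int_0^T\!\ell(x_t)\,dt+\sum_{\rm deliveries}\big(g(x^-)+h(x^+)\big)\Big].\tag{7}$$
*The optimal MSE on the ideal link under continuous monitoring is $M_\infty$.*

**Proof:** The function $h'$ is bounded and Lipschitz, so Itô's formula applied to $h(x_t)$ gives (7). The bracket is nonnegative and $h\le c$. Summing over $k$ at $c=c_0$ gives $\mathtt{mse}\ge M_\infty$. Sending a fresh sample of process $k$ whenever its normalized error reaches $\pm b_k(c_0)$ makes the bracket vanish, and has total rate $\lambda$. ∎

**Remark 1.** The three losses in (7) charge for sending late ($\ell$), sending early ($g$), and sending a stale sample ($h$).

## IV. Threshold Sampling and Minimum Sum MSE Characterization

In this section, we characterize $M_{\rm I}$. Introduce a small *price per sample* $\eta$, and let $L\triangleq\log(1/\eta)$. For $|x|<b$, define
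$$y\triangleq b-|x|,\qquad A\triangleq\log\frac{qy^2}{\eta},\qquad \omega(A)\triangleq A-\tfrac32\log A-\log(4\sqrt\pi).$$
Set $A=-\infty$ for $|x|\ge b$, and let $A_1\triangleq\frac12\log L$.

The policy $\pi(c,\eta)$ acts on one process as follows. Suppose that the latest sample shows error $x$.

* If $A\le A_1$, forward the sample at once. This resets $x$ to $0$ and starts a new *epoch*.
* Otherwise, including at the start of an epoch, forward nothing and take the next sample after waiting
$$w(x)=\frac{y^2}{2\,\omega(A)}.\tag{8}$$

**Theorem 1.** *On the ideal link, with the estimator (1), as $N\to\infty$ and uniformly in $K$,*
$$M_{\rm I}(f_{\max})=M_\infty+(1+o(1))\,\Gamma\,N^{-1/4}e^{-\sqrt N},\tag{9}$$
*where*
$$\Gamma=\frac{e^{3/4}}{2\sqrt\pi}\,\lambda\prod_{k=1}^K\big(q_kb_k^2e^{I_k}\big)^{\nu_k/\lambda},\tag{10}$$
*with all quantities evaluated at $c_0$. The law is attained by running $\pi(c,\eta)$ on each process, with a common $\eta$ and with $c$ drawn once from two nearby values.*

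The proof compares the cost of each waiting interval with the time integral of a local sampling rate. An integral of this rate turns out to be
$$\Phi(L)\triangleq L^2-3L\log L+aL,\qquad a\triangleq\tfrac72-\log(16\pi)+2\log(qb^2)+2I.\tag{11}$$
To obtain $\Gamma$, all estimates must be accurate to $o(L)$.

### A. One Waiting Interval

Fix $\delta\in(0,\frac14]$ and put $\Lambda\triangleq1+Ay/b$. Define
$$r_\pm(x)\triangleq\frac{2\big(\omega(A)+\frac14\pm\delta\Lambda\big)}{y^2}\ \text{ if }A\ge10,\qquad r_\pm(x)\triangleq0\ \text{ otherwise}.$$
Then $0\le r_\pm\le4A/y^2$ where $A\ge10$. Let $v_\pm(x)\triangleq\mathbb E_x\int_0^\tau r_\pm(\xi_t)dt$, which is zero for $|x|\ge b$. For small $\eta$, we have
$$0\le v_\pm(x)\le C_1(1+A^+)^2,\tag{12}$$
$$v_\pm(0)-v_\pm(x)\le CLx^2\quad(|x|\le b/2),\tag{13}$$
$$v_\pm(0)=\Phi(L)+O(\delta L)+O(\log L).\tag{14}$$

To see (12), bound (3) by $C\int(y\wedge y')\,r_\pm(b-y')\,dy'$. In the variable $A'=\log(qy'^2/\eta)$, this is at most $C\int_{10}^\infty(1\wedge e^{(A-A')/2})A'\,dA'$. Inequality (13) follows from (3), since $r_\pm\le CL$ on $[-b/2,b/2]$.

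For (14), split $G=2y+(G-2y)$ and let $A_b=L+\log(qb^2)$. The first part contributes
$$2\int_{10}^{A_b}\big(\omega(A)+\tfrac14\big)dA+O(\delta L)=A_b^2-3A_b\log A_b+\big(\tfrac72-\log16\pi\big)A_b+O(1+\delta L).$$
The second contributes $2IL+O(\delta L)+O(\log L)$, because $(G-2y)/y^2$ is bounded and $\omega(A)=L+O(\log L+|\log y|)$. Adding the two gives (14).

Now define the expected accumulated rate and loss over an interval of length $s$:
$$Q_\pm(x,s)\triangleq\mathbb E_x\int_0^{s\wedge\tau}r_\pm(\xi_t)\,dt,\qquad J(x,s)\triangleq\mathbb E_x\int_0^s\ell(\xi_t)\,dt.$$

**Lemma 2.** *Let $s=y^2/(2z)$ with $A/2\le z\le2A$, and write $\omega=\omega(A)$. As $A\to\infty$, uniformly in $x$, $\eta$, $z$ and $\delta$,*
$$z\,Q_\pm(x,s)=\omega+\tfrac14+\frac{3A}{4z}\pm\delta\Lambda+o(\Lambda),\tag{15}$$
$$z\,J(x,s)/\eta=(A/z)^{3/2}\exp\big(\omega-z+O(y)+o(1)\big).\tag{16}$$
*Also, $\mathbb P_x(\tau\le s)\le2e^{-A/10}$ for large $A$.*

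**Proof:** By symmetry, take $x\ge0$. Note that $s\le y^2/A$. Let $\tau'<\tau$ be the first time at which $|\xi_t-x|=y/2$. Up to time $s\wedge\tau'$, the drift moves $\xi$ by $O(y^2/A)$. So $\tau'\le s$ requires the driving Wiener process to move by $0.45y$, which gives
$$\mathbb P(\tau'\le s)\le2e^{-z/5}\le2e^{-A/10}.\tag{17}$$
This proves the last claim.

*Proof of (15).* By the strong Markov property, (12) and (17), times after $\tau'$ contribute $O(A^2e^{-A/10})$ to $Q_\pm$. Before $\tau'$, let $\zeta_t=(|\xi_t|-x)/y\in[-\frac12,\frac12]$. The distance to the boundary is then $y(1-\zeta_t)$, so $r_\pm(\xi_t)=2F(\zeta_t)/y^2$ for a smooth function $F$. Its first three derivatives are $O(A)$ on $[-\frac12,\frac12]$, and
$$F(0)=\omega+\tfrac14\pm\delta\Lambda,\qquad F''(0)=6A+O(\log A+\Lambda).$$
We claim that, for $t\le s$,
$$\mathbb E[F(\zeta_t);\tau'>t]=F(0)+3At/y^2+o(\Lambda).\tag{18}$$

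If $y\ge b/2$, then $\Lambda\ge A/2$. Since $\mathbb E|\zeta_t|=O(A^{-1/2})$, the left side of (18) is $F(0)+O(\sqrt A)$, which suffices.

If $y<b/2$, then $\xi_t>0$ before $\tau'$, so $\zeta_t$ agrees there with the Gaussian variable $(\xi_t-x)/y$. This variable has mean $O(y/A)$, second moment $t/y^2+O(y^2/A^2)$, and third absolute moment $O(A^{-3/2})$. Expand $F$ to second order. Removing the event $\{\tau'>t\}$ from the Taylor polynomial costs $O(Ae^{-A/20})$, by Cauchy-Schwarz and (17). Since $y=o(\Lambda)$, we obtain (18).

Multiplying (18) by $2/y^2$ and integrating over $[0,s]$ gives (15).

*Proof of (16).* For $t\le s$, the variable $\xi_t$ is Gaussian with mean $b-y+O(t)$ and variance $t(1+O(t))$. Its squared standardized distance to $b$ is therefore $y^2/t+O(y)$, which tends to infinity. By Mills' ratio,
$$\mathbb P(\xi_t>b)=\frac{\sqrt t}{y\sqrt{2\pi}}\exp\Big(-\frac{y^2}{2t}+O(y)+o(1)\Big).$$
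Given $\xi_t>b$, the overshoot has second moment $O(t)$, so the conditional mean of $\ell(\xi_t)$ is $q(1+o(1))$.

The event $\{\xi_t<-b\}$ contributes no more than $\{\xi_t>b\}$. If $y\ge b/2$, this is absorbed in the factor $e^{O(y)}$. If $y<b/2$, the point $-b$ is at distance more than $2y$, and its relative contribution is $o(1)$. Substituting $u=y^2/(2t)$ gives
$$J(x,s)=e^{O(y)+o(1)}\frac{qy^2}{4\sqrt\pi}\int_z^\infty u^{-5/2}e^{-u}du=e^{O(y)+o(1)}\frac{\eta\,e^{A-z}}{4\sqrt\pi\,z^{5/2}}.$$
This is (16). ∎

### B. Matching Potentials

**Lemma 3.** *For small $\eta$, there are bounded functions $V_\pm\ge0$ with $V_\pm(0)=\eta(\Phi(L)+o(L))$ such that*
$$V_-(x)\le\eta+J(x,s)+\mathbb E_xV_-(\xi_s)\quad\text{for all }x\text{ and }s\ge0,\tag{19}$$
$$V_-(x)\le g(x),\qquad V_-(0)-V_-(x)\le h(x)\quad\text{for all }x,\tag{20}$$
$$V_+(x)\ge\eta+J(x,w(x))+\mathbb E_xV_+(\xi_{w(x)})\quad\text{whenever }A>A_1.\tag{21}$$

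**Proof:** Fix $\delta$ and set
$$V_+=\eta v_+,\qquad V_-=\eta\big[v_--C_1(1+A_1)^2\big]^+.$$
We prove (19)–(21) for $\eta$ below a threshold that depends on $\delta$. Letting $\delta\to0$ slowly enough as $\eta\to0$ then gives the stated values of $V_\pm(0)$, by (14). Since $A_1\to\infty$, Lemma 2 applies whenever $A>A_1$, and $\delta\Lambda$ dominates every $o(\Lambda)$ term. The Markov property gives
$$v_\pm(x)-\mathbb E_xv_\pm(\xi_s)=Q_\pm(x,s)-\mathbb E_x[v_\pm(\xi_s);\tau\le s].\tag{22}$$

*Proof of (19).* There is nothing to prove if $V_-(x)=0$. Otherwise $A>A_1$ by (12), and by (22) it suffices to show that $Q_-\le1+J/\eta$. Write $s=y^2/(2z)$. For $z\in[A/2,2A]$, equation (15) gives $zQ_-\le\omega+2$. There are five cases.

1. If $|z-\omega|\le\sqrt A$, then $A/z=1+o(1)$. By (16) and $e^u\ge1+u$, we have $z+zJ/\eta\ge\omega+1+o(\Lambda)$. By (15), $zQ_-=\omega+1-\delta\Lambda+o(\Lambda)$, which is smaller.
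2. If $\omega+\sqrt A<z\le2A$, then $zQ_-\le\omega+2\le z$.
3. If $A/2\le z<\omega-\sqrt A$, then $zJ/\eta\ge e^{\sqrt A-O(1)}\ge\omega+2$.
4. If $z>2A$, then $Q_-\le1$ by Case 2, since $Q_-$ is nondecreasing in $s$.
5. If $z<A/2$, then $J/\eta\ge e^{A/3}$, by monotonicity in $s$ and (16) at $z=A/2$. This exceeds $C_1(1+A)^2\ge v_-(x)\ge Q_-$.

*Proof of (20).* Where $V_->0$, we have $V_-\le\eta C_1(1+A)^2$, while $g\asymp\eta e^A$ by (4). This gives the first inequality. Next, $V_-(0)-V_-(x)$ is at most $C\eta Lx^2$ for $|x|\le b/2$ by (13), and at most $C\eta L^2$ elsewhere. The second inequality now follows from (4).

*Proof of (21).* Take $z=\omega$, that is, $s=w(x)$. Lemma 2 gives
$$\omega Q_+=\omega+1+\delta\Lambda+o(\Lambda),\qquad \omega(1+J/\eta)=\omega+1+o(\Lambda).$$
Hence $Q_+\ge1+J/\eta+\delta/(2A)$. The value of $A$ at $\xi_s$ is at most $A+2\log(1+|\xi_s-x|/y)$, so (12) gives $\mathbb Ev_+(\xi_s)^2\le CA^4$. By Cauchy-Schwarz, the last term of (22) is at most $CA^2e^{-A/20}\le\delta/(2A)$. ∎

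### C. Proof of Theorem 1

Let $\Phi_k$ and $a_k$ denote (11) for process $k$ at the price $c_0$. Put $\bar\Phi=\sum_k\nu_k\Phi_k/\lambda$ and $\bar a=\sum_k\nu_ka_k/\lambda$, with $\nu_k=\nu_k(c_0)$. For fixed $\delta\ge0$ and large $N$, let $L$ be the large solution of
$$\bar\Phi(L)-(2-\delta)L=N.\tag{23}$$
Completing the square gives $L=\sqrt N+\frac34\log N-\frac12(\bar a-2+\delta)+o(1)$. With $\eta=e^{-L}$, equations (10) and (11) yield
$$2\lambda\eta L=(1+o(1))\,e^{\delta/2}\,\Gamma N^{-1/4}e^{-\sqrt N}.\tag{24}$$

**Converse.** Fix a feasible policy, a process $k$, and a price $c$. Condition on the other processes and on the private randomization. Let $0=t_0\le t_1\le\cdots$ list the instants at which process $k$ is sampled or delivered. Nothing is learned about this process between its samples, so $t_{j+1}$ is determined by the history up to $t_j$. Given that history, the error on $[t_j,t_{j+1}\wedge T)$ is a copy of $\xi$ run for a known time, and (19) applies.

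We sum (19) over these intervals, of which there are at most $S_k(T)+D_k(T)+1$. The sum telescopes except at deliveries:
$$\mathbb E\sum_{\rm deliveries}\big(V_-(x^+)-V_-(x^-)\big)\le\eta\,\mathbb E\big[S_k(T)+D_k(T)+1\big]+\mathbb E\int_0^T\ell(x_t)\,dt+\sup V_-.$$
By (20), every delivery, fresh or stale, satisfies
$$g(x^-)+h(x^+)\ge V_-(0)+V_-(x^-)-V_-(x^+).$$
Substituting both inequalities into (7) gives
$$\mathbb E\int_0^T\sigma_k^2x_t^2\,dt+\big(c-V_-(0)+\eta\big)\mathbb ED_k(T)+\eta\,\mathbb ES_k(T)\ge\beta_k(c)T-C.\tag{25}$$

Take $L$ from (23) with $\delta=0$. Fix $\delta'>0$, let $u_k=\eta(\Phi_k(L)-\delta'L)$, and apply (25) with $c=c_0+u_k$. Since $a$ is Lipschitz in $c$, Lemma 3 gives $V_-(0)-\eta\ge u_k$ for large $N$. The coefficient of $\mathbb ED_k(T)$ is therefore at most $c_0$. By (5), $\beta_k(c_0+u_k)\ge\beta_k(c_0)+\nu_ku_k-Cu_k^2$.

Sum over $k$, divide by $T$, and use the two rate constraints. This gives
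$$\mathtt{mse}-M_\infty\ge\lambda\eta\big(\bar\Phi(L)-\delta'L-N\big)-CK\eta^2L^4=(2-\delta'-o(1))\lambda\eta L.$$
As $\delta'$ is arbitrary, (24) proves the lower bound in (9).

**Achievability.** Consider one epoch of $\pi(c,\eta)$. Let $n$ be its expected number of samples. Let $\mathcal E$ be the expectation of $\int\ell\,dt+g(x^-)$ over the epoch. Iterate (21), and note that $g(x^-)\le C\eta\sqrt L$ by (4). Then
$$\eta n+\mathcal E\le\eta\big(\Phi(L)+o(L)\big).\tag{26}$$
In particular, $n$ and the mean epoch length are finite.

Next, fix $t\ne0$ and apply (19) and (20), with the sample price $e^t\eta$, to the same policy. Since $\Phi(L-t)=\Phi(L)-2tL+o(L)$,
$$e^t\eta n+\mathcal E\ge e^t\eta\big(\Phi(L)-2tL+o(L)\big).$$
Subtract (26), divide by $\eta(e^t-1)$, and let $t\to0$ from each side. Using (26) once more, we get
$$n=\Phi(L)-2L+o(L),\qquad \mathcal E\le(2+o(1))\,\eta L.\tag{27}$$

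Let $\hat\nu_k(c)$ and $\hat m_k(c)$ be the delivery rate and MSE of $\pi(c,\eta)$ on process $k$. By (7) and the renewal reward theorem,
$$\hat m_k+c\hat\nu_k=\beta_k(c)+\hat\nu_k\mathcal E_k.\tag{28}$$
Identity (7) also gives $\hat m_k+c'\hat\nu_k\ge\beta_k(c')$ for every $c'$. Taking $c'=c\pm\sqrt{\eta L}$ and using (5), (27) and (28), we find
$$\hat\nu_k(c)=\nu_k(c)+O(\sqrt{\eta L}).$$
Thus $\sum_k\hat\nu_k(c)$ is above $\lambda$ at $c_0-\eta^{1/3}$ and below $\lambda$ at $c_0+\eta^{1/3}$. Bisection gives $c_1,c_2$ in this interval such that $|c_1-c_2|\le\eta^2$ and $\sum_k\hat\nu_k(c_1)\ge\lambda\ge\sum_k\hat\nu_k(c_2)$.

Let each process independently draw $c_1$ or $c_2$, with the probabilities that make the expected total delivery rate exactly $\lambda$. Take $L$ from (23) with $\delta>0$. By (27), the total sampling rate is $\lambda(\bar\Phi(L)-2L+o(L))$, which is at most $\lambda N$ for large $N$. By (28), (27) and (6),
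$$\mathtt{mse}\le\sum_k\beta_k(c_1)-c_1\lambda+O(K\eta^2)+(2+o(1))\lambda\eta L\le M_\infty+(2+o(1))\lambda\eta L.$$
Apply (24) and let $\delta\to0$. ∎

**Remark 2.** The proof also solves the priced problem for one process, which for $\theta=0$ is the driftless, undiscounted version of the model in [10]. With a price $c$ per reset and $\eta$ per observation, (25), (26) and (28) show that the optimal average cost is
$$\beta(c)+\nu(c)\,\eta\big(L^2-3L\log L+aL+o(L)\big)\qquad(\eta\to0).$$

## V. The Shared Queue with Erasures

In this section, we show that random service and erasures change the answer little when many processes share the server. Recall that $\lambda=\mu(1-\epsilon)\asymp K$.

**Theorem 2.** *Suppose that the $\theta_k$ are bounded away from zero, and fix $0<\gamma<1/3$. With the estimator (1), as $N\to\infty$ and uniformly in $K$,*
$$(1-o(1))\,\Gamma N^{-1/4}e^{-\sqrt N}\le M_{\rm Q}(f_{\max})-M_\infty\le(1+o(1))\,\Gamma N^{-1/4}e^{-\sqrt N}+C_\gamma K^{1-\gamma}.$$

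**Proof:** The lower bound follows from (2) and Theorem 1. Sending nothing gives $\mathtt{mse}\le CK$, so for the upper bound we may assume that $K$ is large. Put $\rho=K^{-\gamma}$ and $\Delta=K^{-1/3}$.

*A virtual policy.* The sensor runs the policy of Theorem 1 for an ideal link of rate $(1-\rho)\lambda$, with the same $N$. It takes the samples that this policy prescribes, but only *marks* those that the policy would forward. The sampling constraint is met. Since $M_\infty$ and $\Gamma$ are Lipschitz in $\lambda$, the MSE of the virtual estimates is at most
$$M_\infty+(1+o(1))\Gamma N^{-1/4}e^{-\sqrt N}+C\rho K.\tag{29}$$

We start each process at an independent time, uniform on $[0,H]$, with a marked sample. This does not change long-term averages. Let $m_k(u)$ be the expected number of marks of process $k$ within time $u$ of its start, with $m_k(u)=0$ for $u<0$. By the renewal property, $m_k(u+H)-m_k(u)\le m_k(H)$ for all $u$. The expected number of marks in any interval $(t,t+\Delta]$ is therefore
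$$\frac1H\int_0^\Delta\big(m_k(t+u)-m_k(t+u-H)\big)du\le\Delta\,\frac{m_k(H)}H.$$
By the elementary renewal theorem, we can choose $H$ so that $m_k(H)/H\le C$ and $\sum_km_k(H)/H\le(1-\rho/2)\lambda$.

*Transmission.* Divide time into frames of length $\Delta$. The batch of frame $j$ consists of the last marked sample, if any, of each process in that frame. It is served during frame $j+1$, and each of its samples is resubmitted until it gets through. At the end of frame $j+1$, the attempt in progress is allowed to finish, and the rest of the batch is dropped.

Generate service completions by a Poisson clock of rate $\mu$, each tick being successful with probability $1-\epsilon$. The number $P_j$ of successful ticks in frame $j+1$ is Poisson with mean $\lambda\Delta$. Let $B_{k,j}$ count the processes other than $k$ in batch $j$. It is a sum of independent Bernoulli variables, with mean at most $(1-\rho/2)\lambda\Delta$.

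The whole batch is delivered unless the event $E_{k,j}=\{P_j<B_{k,j}+2\}$ occurs. This event is independent of process $k$ and its marks. Since $\rho^2\lambda\Delta\asymp K^{2/3-2\gamma}$, Chernoff bounds give
$$\mathbb P(E_{k,j})\le2\exp\big(-K^{2/3-2\gamma}/C\big).$$

*Comparison.* Fix $t>H$, and let $j$ be the frame of the latest mark of process $k$. The real and virtual estimates at time $t$ agree unless this mark lies in $(t-2\Delta,t]$ or $E_{k,j}$ occurs. By the independence just noted, they disagree with probability at most $C_\gamma K^{-1/3}$.

The real error is always at most $2Z_t$, where $Z_t=\sup_{s\le t}|X_s^{[k]}|e^{-\theta_k(t-s)}$. All moments of $Z_t$ are bounded uniformly in $t$, because
$$Z_t\le\sum_{i\ge0}e^{-\theta_ki}\sup\big\{|X^{[k]}_s|:s\ge0,\ t-i-1\le s\le t-i\big\}$$
and $\theta_k$ is bounded away from zero. By Hölder's inequality, disagreement adds at most $C_\gamma K^{-\gamma}$ to the MSE of process $k$. Summing over $k$ and adding (29) completes the proof. ∎

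Let $M_{\rm Q}^{\rm cont}$ be the optimal MSE on the shared queue under continuous monitoring.

**Corollary 1.** *Under the assumptions of Theorem 2, fix $0<\alpha<1/3$. As $K\to\infty$, the infimum of the budgets $f_{\max}$ for which $M_{\rm Q}(f_{\max})\le(1+K^{-\alpha})M_{\rm Q}^{\rm cont}$ is*
$$(\alpha^2+o(1))\,\mu(1-\epsilon)\log^2K.$$

**Proof:** Choose $\gamma\in(\alpha,1/3)$. Lemma 1, and Theorem 2 with $N\to\infty$, give $M_\infty\le M_{\rm Q}^{\rm cont}\le M_\infty+C_\gamma K^{1-\gamma}$. Also $M_\infty\asymp\Gamma\asymp K$. For $\delta\in(0,\alpha)$ and large $K$, Theorem 2 shows that the target is met when $\sqrt N=(\alpha+\delta)\log K$, and missed when $\sqrt N=(\alpha-\delta)\log K$. Finally, $M_{\rm Q}$ is nonincreasing in $f_{\max}$. ∎

Thus a scheduler that aims for this accuracy need not inspect all $K$ processes before each transmission. Order $\log^2K$ inspections per delivered packet suffice.

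## VI. Numerical Results

In this section, we evaluate Theorem 1 for $K$ identical Wiener processes, that is, for $\theta_k=0$ and $\sigma_k=\sigma$. Here $b^2=K/\lambda$, $q=2\sigma^2b^2/3$, $I=0$ and $M_\infty=K^2\sigma^2/(6\lambda)$. Periodic signal-independent sampling gives $3M_\infty$. Equation (9) becomes
$$\frac{M_{\rm I}(f_{\max})}{M_\infty}=1+\Big(\frac{2e^{3/4}}{\sqrt\pi}+o(1)\Big)N^{-1/4}e^{-\sqrt N},\qquad\frac{2e^{3/4}}{\sqrt\pi}\approx2.39.$$

| Samples per delivery, $N$ | 9 | 25 | 49 | 100 |
|---|---|---|---|---|
| Leading term of the relative excess | $6.9\times10^{-2}$ | $7.2\times10^{-3}$ | $8.2\times10^{-4}$ | $3.4\times10^{-5}$ |

These entries are values of the asymptotic formula, not guarantees at finite $N$. In general, (9) shows that a relative excess $\varepsilon$ on the ideal link requires $(1+o(1))\log^2(1/\varepsilon)$ samples per delivery as $\varepsilon\to0$, whatever the process parameters.
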